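# Shortlisters Outperform Specialists: The Extremes of Information Combining for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $k$ conditionally independent classifiers that report calibrated confidences over $m$ classes and treat all classes alike. For $m=2$, the best ensembles consist of specialists and the worst of generalists, whether the members are matched in accuracy or in mutual information. The statement for information is the classical theorem on the extremes of information combining. We solve both extremal problems for every $m$, every $k$ and every class prior. The best members are *shortlisters*, which narrow the label down to a random list of one of two consecutive sizes. The worst members are generalists when accuracies are given, and generalists that sometimes abstain when information is given. All bounds are attained. The binary picture thus fails at both ends: (1) Specialists are strictly suboptimal as soon as there are three classes. (2) With many classes, they are asymptotically the worst members for their information. The proof rests on an extension of Mrs. Gerber's Lemma to every fully symmetric channel on any finite input alphabet.

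## 1 Introduction

Suppose a network looks at a photograph of a skin lesion and returns a probability for each of $m$ diagnoses. We take $k$ independent photographs, give each to its own network, and combine the outputs optimally. Of each network we know only one number, its accuracy or its mutual information with the diagnosis. **How good and how bad can the ensemble be, and which classifiers produce these two extremes?**

For two classes, Meyen, Göppert, Alber, von Luxburg and Franz (2021) gave the answer. The best member is a specialist, which is either certain or guessing. The worst is a generalist, which always has the same confidence. They concluded that ensemble members should be built as specialists.

One might expect this advice to carry over to more classes. However, a third class creates a new kind of knowledge: a classifier can rule out some diagnoses without knowing the right one. It also creates a mathematical obstacle. A binary confidence is a single number, so the binary bounds follow from convexity in one variable. With $m$ classes, confidence vectors of very different shapes have the same entropy, and their value depends on the rest of the ensemble.

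**Our contribution** is to identify the best and worst classifiers for every $m$. In Section 4 we treat known accuracies. The best classifier hands in a shortlist of nearly constant length. For accuracies of at least 50% and equally likely classes, shortlisters make fewer errors than specialists by the factor $(m/2)^{k-1}$.

Our main result is in Section 5, where the mutual information is known. We show that two shapes of confidence vectors are extremal whatever the other members do, and we determine how these shapes should be mixed. Shortlisters are again the best members. The worst are generalists that sometimes abstain.

In information theory, specialists and generalists are the binary erasure channel and the binary symmetric channel. Their extremality for given information is due to Land et al. (2005) and Sutskover, Shamai and Ziv (2005). It is closely tied to Mrs. Gerber's Lemma (Wyner and Ziv, 1973), and Geng et al. (2013) expressed it as an ordering of channels. Recent work that drops symmetry stays with binary labels (Kontorovich and Avital, 2024; Pichler, 2026).

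For larger alphabets, we know of results only for particular channels or functionals. Witsenhausen and Wyner (1975) and Gu and Polyanskiy (2023a) studied the upper bound of our Theorem 6 when the partner is a single generalist. Bristiel and Caputo (2024) proved sharp entropy contraction bounds for averaging over random subsets, which are relatives of our Lemma S4. Our two extremal shapes, and the idea of varying three coordinates at a time, are familiar from comparisons of entropy with power sums (see Harremoës and Topsøe, 2001). Mixtures of two consecutive list sizes minimize the conditional entropy of a single classifier of given accuracy (Feder and Merhav, 1994). To our knowledge, the extremes for ensembles of arbitrary symmetric classifiers were not known for any $m\ge3$.

## 2 Setup, notation, and background

### 2.1 Individual classifiers and confidence vectors

Labels lie in $\{1,\dots,m\}$, and logarithms are natural. A classifier outputs a **confidence vector** $C$, the posterior distribution of the label under equal class probabilities. Its **confidence distribution** $f$ is the law of $C$ under equal class probabilities. By Bayes' rule,
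$$P(C=p\mid Y=y)=m\,p_y\,f(p).\tag{1}$$
We take $f$ to have finite support, of any size.

We assume that classifiers are **symmetric**: $f$ is invariant under permutations of the classes. For $m=2$, this is the assumption of Meyen et al. that the confidence is independent of the label. For general $m$, these are the fully symmetric channels of Gu and Polyanskiy (2023b). Some such assumption is needed. With four classes, two classifiers that each report one bit of the label can be completely redundant or completely complementary.

Let $H$ denote entropy and put $\iota(p)=\ln m-H(p)$. The accuracy and the information of a classifier, both measured under equal class probabilities, are
$$\mathrm{acc}_f=E_f\max_yC_y,\qquad \mathrm I_f=E_f\,\iota(C).$$

We write $[p]$ for the law of a uniformly random permutation of $p$. Two families of vectors will recur:
$$u_j=(\underbrace{1/j,\dots,1/j}_{j},0,\dots,0),\qquad g_\lambda=\lambda u_1+(1-\lambda)u_m\quad(0\le\lambda\le1).$$
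The function $h(\lambda)=\iota(g_\lambda)$ increases strictly from $0$ to $\ln m$.

### 2.2 Ensemble classifiers

The label $Y$ has an arbitrary prior $\pi$. Given $Y$, the outputs $C_1,\dots,C_k$ are mutually independent and follow (1) with confidence distributions $f_1,\dots,f_k$. We write $\mathrm{acc}_e(f_1,\dots,f_k)$ for the accuracy of the optimal combination, and $\mathrm I_e(f_1,\dots,f_k)=I(Y;C_1,\dots,C_k)$.

Our information bounds also hold in a **general setting**. There, classifier $i$ has its own label $Y_i$, and $(Y_1,\dots,Y_k)$ has any fixed joint law. Given the labels, the outputs are independent and $C_i$ follows (1) with label $Y_i$. We then put $\mathrm I_e=I(Y_1,\dots,Y_k;C_1,\dots,C_k)$. An ensemble is the case $Y_1=\dots=Y_k$.

## 3 Combining confidence vectors

### 3.1 The optimal rule

The optimal ensemble predicts a class $y$ that maximizes $\pi_y\prod_iC_{i,y}$. For two equally likely classes, this is the vote with local confidence weights used by Meyen et al.

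### 3.2 The contribution of one member

Single out a member with confidence distribution $f$. Let $q$ be the posterior of its label given all other outputs. Let $Z$ be the vector $mq$ with its coordinates permuted uniformly at random. Then $Z$ is exchangeable, nonnegative, and sums to $m$. With $\varphi(x)=x\ln x$, define
$$A(p)=E\max_yp_yZ_y,\qquad R(p)=E\,\varphi(\langle p,Z\rangle).\tag{2}$$
In Supplementary Material A we verify that
$$\mathrm{acc}_e=E_fA(C),\qquad \mathrm I_e=\mathrm I_{\rm rest}+\mathrm I_f-E_fR(C),\tag{3}$$
where $\mathrm I_{\rm rest}$ is the information of the other members. We call $R(p)$ the **redundancy** of the confidence vector $p$. At a given information, the best member is the least redundant one.

## 4 Shortlisters and generalists bound the ensemble accuracy

We first carry the two binary types over to $m$ classes.

**Definition 1. (Generalist and specialist)** A generalist has confidence distribution $[g_\lambda]$. A specialist has confidence distribution $w[u_1]+(1-w)[u_m]$ with $w\in[0,1]$.

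The new type returns a list containing the true class together with randomly chosen wrong ones.

**Definition 2. (Shortlister)** A shortlister has confidence distribution
$$w[u_j]+(1-w)[u_{j+1}],\qquad 1\le j<m,\quad w\in[0,1].$$

Its accuracy is $w/j+(1-w)/(j+1)$, and its information is $\ln m-w\ln j-(1-w)\ln(j+1)$. There is thus exactly one shortlister for each accuracy in $[1/m,1]$, and exactly one for each information in $[0,\ln m]$. For $m=2$, shortlisters and specialists coincide.

**Theorem 3. (Shortlisters and generalists bound the ensemble accuracy)** *Let $f_1,\dots,f_k$ be symmetric. Let $f_i^{\rm gen}$ and $f_i^{\rm short}$ be the generalist and the shortlister with the accuracy of $f_i$. For every prior,*
$$\mathrm{acc}_e(f_1^{\rm gen},\dots,f_k^{\rm gen})\le\mathrm{acc}_e(f_1,\dots,f_k)\le\mathrm{acc}_e(f_1^{\rm short},\dots,f_k^{\rm short}).$$

The proof is in Supplementary Material B. It starts with the refinement argument of Meyen et al., which gives the lower bound and reduces the upper bound to lists of arbitrary lengths. A second step shows that these lengths should vary as little as possible.

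For equally likely classes, the upper bound is explicit. The ensemble intersects the lists. If the intersection has size $N$, then $\mathrm{acc}_e=E[1/N]$ and $\mathrm I_e=\ln m-E\ln N$. With $J_i$ the length of list $i$, inclusion–exclusion gives
$$P(N=n+1)=\sum_{s=n}^{m-1}(-1)^{s-n}\binom sn\binom{m-1}{s}^{1-k}\prod_{i=1}^kE\binom{J_i-1}{s}.\tag{4}$$
If all accuracies are at least $1/2$, the ensemble errors of shortlisters and of specialists are, respectively,
$$\Big(\frac{2}{m-1}\Big)^{k-1}\prod_i(1-\mathrm{acc}_{f_i})\qquad\text{and}\qquad\Big(\frac{m}{m-1}\Big)^{k-1}\prod_i(1-\mathrm{acc}_{f_i}).$$

In our example, three networks with accuracy 70% achieve the following ensemble accuracies.

| Classes | Generalists | Specialists | Shortlisters |
|---|---|---|---|
| 2 | 78.4% | 89.2% | 89.2% |
| 3 | 81.6% | 93.9% | 97.3% |
| 10 | 84.0% | 96.7% | 99.9% |

With ten diagnoses, a target accuracy of 99% requires five specialists but only three shortlisters.

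## 5 Tight bounds on the ensemble information

### 5.1 Best and worst classifiers for a given information

We now assume that each member's information is known. Members with zero information can be discarded. The lower bound requires one more type.

**Definition 4. (Abstaining generalist)** For $0<\mathrm I\le h(\lambda)$, the abstaining generalist with information $\mathrm I$ and strength $\lambda$ has confidence distribution
$$f^{\rm abs}_{\mathrm I,\lambda}=w[g_\lambda]+(1-w)[u_m],\qquad w=\mathrm I/h(\lambda).$$

This family runs from the generalist, where $h(\lambda)=\mathrm I$, to the specialist, where $\lambda=1$.

**Theorem 5. (Extremes of information combining)** *Let $f_1,\dots,f_k$ be symmetric with information $\mathrm I_1,\dots,\mathrm I_k>0$. Let $f^{\rm short}_{\mathrm I_i}$ be the shortlister with information $\mathrm I_i$. For every prior, and for every joint law of the labels in the general setting,*
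$$\min_{\lambda_1,\dots,\lambda_k}\mathrm I_e\big(f^{\rm abs}_{\mathrm I_1,\lambda_1},\dots,f^{\rm abs}_{\mathrm I_k,\lambda_k}\big)\ \le\ \mathrm I_e(f_1,\dots,f_k)\ \le\ \mathrm I_e\big(f^{\rm short}_{\mathrm I_1},\dots,f^{\rm short}_{\mathrm I_k}\big).$$
*The minimum runs over $h(\lambda_i)\ge\mathrm I_i$. Both bounds and all values between them are attained.*

By (3), it suffices to bound the redundancy of one member against arbitrary partners. The next theorem does this.

**Theorem 6. (Mrs. Gerber's Lemma for $m$ classes)** *Let $Z$ be a finitely supported, exchangeable, nonnegative random vector with coordinate sum $m$. Define $R$ by (2), and let $\ell$ be the piecewise linear function through the points $(\iota(u_j),R(u_j))$, $j=1,\dots,m$. Every random probability vector $C$ with $E\,\iota(C)=\mathrm I>0$ satisfies*
$$\ell(\mathrm I)\ \le\ E\,R(C)\ \le\ \max_{\lambda:\,h(\lambda)\ge \mathrm I}\ \frac{\mathrm I}{h(\lambda)}\,R(g_\lambda).$$
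*The shortlister attains the lower bound, and an abstaining generalist attains the upper bound.*

The proofs are in Supplementary Material C and D. The central step concerns three confidences $x>y>z$. If we move mass from the middle one to the outer two while keeping the entropy fixed, the redundancy cannot fall, whatever the partners are. Hence $g_\lambda$ is the most redundant vector of its entropy, and a nearly flat list is the least redundant. It then remains to understand the curvature of $R$ along these two families.

The best member does not depend on its partners or on the prior. The strength of the worst member does, which explains the minimum in Theorem 5.

### 5.2 How the binary picture changes

For two equally informative members we can evaluate that minimum. Let $\eta(\lambda)=\lambda h'(\lambda)/h(\lambda)$.

**Proposition 7. (The worst members abstain below a threshold)** *Let $m\ge3$. The equation $\eta(\lambda^2)=\eta(\lambda)$ has a unique solution $\lambda_*\in(0,1)$. For equally likely classes, the least ensemble information of two symmetric classifiers with information $\mathrm I>0$ is*
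$$2\,\mathrm I-\mathrm I^2\,\frac{h(\lambda^2)}{h(\lambda)^2},\qquad\lambda=\max\{\lambda_*,h^{-1}(\mathrm I)\}.$$
*Two generalists attain it if and only if $\mathrm I\ge h(\lambda_*)$.*

The role of specialists changes even more.

**Proposition 8. (Specialists go from best to worst)** *Let the classes be equally likely.*

*(a) Let $m\ge3$ and $k\ge2$, and let no member be perfect or useless. Shortlisters have strictly higher ensemble accuracy than equally accurate specialists. They also have strictly higher ensemble information than equally informative specialists.*

*(b) Write $\mathrm I_i=\theta_i\ln m$. Specialists achieve $\mathrm I^{\rm spec}=\big(1-\prod_i(1-\theta_i)\big)\ln m$. The two bounds $\mathrm I^{\min}$ and $\mathrm I^{\max}$ of Theorem 5 satisfy*
$$0\le \mathrm I^{\rm spec}-\mathrm I^{\min}\le k\ln2,\qquad 0\le\min\Big\{1,\sum_i\theta_i\Big\}\ln m-\mathrm I^{\max}\le(k+1)\ln2 .$$

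Both propositions are proved in Supplementary Material E. As an illustration, let $m$ be large and let two members each carry half of the label's entropy. Shortlisters together recover almost all of it. Specialists recover three quarters, and asymptotically no symmetric pair recovers less.

### 5.3 Consequences for channels

**Corollary 9. (Other forms of the extremes)**

*(a) Among symmetric classifiers with information $\mathrm I$, the shortlister is the most capable: it maximizes $I(Y;C)$ for all priors simultaneously.*

*(b) Let $Y_1,\dots,Y_k$ be independent and uniform, and let $S$ be their sum modulo $m$. Among symmetric classifiers with given information, $I(S;C_1,\dots,C_k)$ is minimized by shortlisters and maximized by abstaining generalists.*

*(c) Let $Y$ be uniform, let $C$ be the output of a symmetric classifier, and put $Z=mC$. Among all $U$ that are independent of $C$ given $Y$ and have $I(U;Y)=\mathrm I>0$, the least and greatest values of $I(U;C)$ are the bounds in Theorem 6.*

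Part (b) is the parity-check form of information combining. Part (c) gives the privacy funnel and the information bottleneck of every fully symmetric channel; see Hsu et al. (2018) for the binary symmetric channel. The proof is in Supplementary Material F.

## 6 Discussion

We have determined the best and worst symmetric ensemble members for any number of classes, given either their accuracies or their information. The advantage of specialists turns out to be particular to two classes, where a specialist is a shortlister. What carries over to more classes is the value of ruling labels out with certainty.

For our example, this suggests a design principle. At equal accuracy or information, an ensemble of networks that narrow every lesion down to a few diagnoses beats an ensemble of networks that solve some cases and give up on the others.

Our results assume calibration, symmetry and conditional independence. Outside Proposition 7, the worst-case information is a minimum over $k$ real parameters, for which we have no closed form. We also leave open the exact range when accuracy and information are prescribed together, about which Meyen et al. ask for two classes.

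---

# Supplementary Material

## A The contribution of one member

Here we verify (3). Condition on the outputs of the other members, so that the label has law $q$. By (1), the pair $(Y,C)=(y,p)$ then has probability $m\,q_yp_yf(p)$. The optimal accuracy is therefore $E_f\max_yC_y\,mq_y$. The mutual information between label and output is
$$\sum_yq_y\,E_f\,\varphi(mC_y)-E_f\,\varphi(\langle C,mq\rangle).$$

By symmetry, $E_f\,\varphi(mC_y)$ does not depend on $y$, so it equals its average over $y$, which is $\mathrm I_f$. Symmetry also allows us to permute $q$ at random in both expressions. Averaging over the other outputs and applying the chain rule gives (3).

In the general setting the same argument applies, because $C_i$ depends on all other variables only through $Y_i$. Note that $Z$ and $\mathrm I_{\rm rest}$ do not depend on $f$.

We will use the following elementary fact several times.

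**Averaging rule.** Let $F,G$ be smooth on $[0,b)$, with $F(0)=G(0)=0$ and $G'>0$ on $(0,b)$, and let $F'/G'$ be bounded near $0$. Then $(F/G)'(t)$ has the sign of
$$G(t)\frac{F'(t)}{G'(t)}-F(t)=\int_0^tG\;d\Big(\frac{F'}{G'}\Big).$$
Hence, if $F'/G'$ is monotone or changes direction once, then $F/G$ follows the same pattern, possibly without the second phase. Strict monotonicity is inherited.

## B Ensemble accuracy bounds

**Proof of Theorem 3.** We replace one member at a time. By (3), it suffices to show that the generalist minimizes and the shortlister maximizes $E_fA(C)$ at a given accuracy. The function $A$ is convex and permutation invariant, so we may sort $C$ in decreasing order.

*Lower bound.* Permute coordinates $2,\dots,m$ of the sorted vector at random. The result has mean $g_\lambda$, where $g_\lambda$ has first coordinate $\mathrm{acc}_f$. Jensen's inequality gives $E_fA(C)\ge A(g_\lambda)$.

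*Upper bound.* Let $M_l=E\max(Z_1,\dots,Z_l)$, so that $A(u_l)=M_l/l$. By exchangeability,
$$M_{l+1}-M_l=E\big(Z_1-\max(Z_2,\dots,Z_{l+1})\big)_+,$$
which is nonincreasing in $l$. Choose $j<m$ with $1/(j+1)\le\mathrm{acc}_f\le1/j$. By concavity, there are $\alpha,\beta$ such that $M_l\le\alpha+\beta l$ for all $l$, with equality at $l=j$ and $l=j+1$.

A sorted vector is a convex combination $p=\sum_lw_lu_l$, where $w_l=l(p_l-p_{l+1})$ and $p_{m+1}=0$. Since $\sum_lw_l/l=p_1$,
$$A(p)\le\sum_lw_l\frac{M_l}{l}\le\alpha p_1+\beta .$$
Thus $E_fA(C)\le\alpha\,\mathrm{acc}_f+\beta$, with equality for the shortlister. ∎

## C The most and least redundant confidence vectors

In Sections C and D, $Z$ and $R$ are as in Theorem 6. The function $R$ is continuous and permutation invariant, and $R(u_m)=0$. We differentiate it only along open curves on which the support of $p$ is constant. Outcomes of $Z$ that vanish on this support contribute zero and are ignored.

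**Lemma S1. (Three confidences)** *Let $x>y>z>0$ be three coordinates of $p$. Change them in the direction*
$$v=\big(\ln(y/z),\ -\ln(x/z),\ \ln(x/y)\big),$$
*which preserves total mass and, to first order, entropy. The derivative of $R$ in this direction is nonnegative. The derivative of $\|p\|_2^2$ is positive.*

**Proof.** The derivative of a function $G$ in direction $v$ is a positive multiple of
$$\frac{G_x-G_y}{\ln(x/y)}-\frac{G_y-G_z}{\ln(y/z)}.\tag{S1}$$
For $\|p\|_2^2$ this is positive, since $(x-y)/\ln(x/y)>y>(y-z)/\ln(y/z)$.

For $R$, condition on the entries of $Z$ outside the three coordinates. Let $r\ge0$ be their contribution to $\langle p,Z\rangle$. Condition also on the sorted values $a\ge b\ge c$ of the three remaining entries. Their six orders are equally likely. Write
$$T_{abc}=r+ax+by+cz,$$
and similarly for the other orders. It suffices to treat the sum $G$ of $\varphi(T)$ over the six orders. The case $a=c$ is trivial, so we may assume that all six values are positive.

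Pairing the orders that differ by a swap gives
$$G_x-G_y=(a-b)\ln\frac{T_{abc}}{T_{bac}}+(a-c)\ln\frac{T_{acb}}{T_{cab}}+(b-c)\ln\frac{T_{bca}}{T_{cba}},$$
$$G_y-G_z=(a-b)\ln\frac{T_{cab}}{T_{cba}}+(a-c)\ln\frac{T_{bac}}{T_{bca}}+(b-c)\ln\frac{T_{abc}}{T_{acb}}.$$
Each term in the first line has the form $\delta\ln\frac{\kappa+\delta x}{\kappa+\delta y}$ with $\kappa,\delta\ge0$. For instance, the first has $\delta=a-b$ and $\kappa=r+b(x+y)+cz$. Each term in the second line likewise has the form $\delta\ln\frac{\kappa+\delta y}{\kappa+\delta z}$, with its own $\kappa\ge0$.

Because $\ln(\kappa+\delta t)$ is convex in $\ln t$,
$$\frac{1}{\ln(x/y)}\ln\frac{\kappa+\delta x}{\kappa+\delta y}\ \ge\ \frac{\delta y}{\kappa+\delta y}\ \ge\ \frac{1}{\ln(y/z)}\ln\frac{\kappa+\delta y}{\kappa+\delta z}.$$
Applying this to each term yields
$$\frac{G_x-G_y}{\ln(x/y)}\ge y\Big[\frac{(a-b)^2}{T_{bac}}+\frac{(a-c)^2}{T_{cab}}+\frac{(b-c)^2}{T_{cba}}\Big],$$
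$$\frac{G_y-G_z}{\ln(y/z)}\le y\Big[\frac{(a-b)^2}{T_{cab}}+\frac{(a-c)^2}{T_{bac}}+\frac{(b-c)^2}{T_{abc}}\Big].$$
So (S1) is at least $y$ times
$$\big((a-c)^2-(a-b)^2\big)\Big(\frac1{T_{cab}}-\frac1{T_{bac}}\Big)+(b-c)^2\Big(\frac1{T_{cba}}-\frac1{T_{abc}}\Big).$$
Both summands are nonnegative, since $T_{bac}-T_{cab}=(b-c)(x-z)$ and $T_{abc}-T_{cba}=(a-c)(x-z)$. ∎

For $1\le j<m$ and $0\le t\le1$, define the nearly flat vector
$$u_{j,t}=\frac{1}{j+t}(\underbrace{1,\dots,1}_{j},t,0,\dots,0).$$
It moves from $u_j$ to $u_{j+1}$ with strictly increasing entropy. Each entropy value therefore belongs to exactly one nearly flat vector and to exactly one $g_\lambda$.

**Lemma S2. (Extremal shapes)** *If $u_{j,t}$, $p$ and $g_\lambda$ have the same entropy, then $R(u_{j,t})\le R(p)\le R(g_\lambda)$.*

**Proof.** For $m=2$ the three vectors agree up to order, so let $m\ge3$. Fix $\varepsilon>0$ and consider $R_\varepsilon=R+\varepsilon\|\cdot\|_2^2$ on the compact set of vectors with the given entropy.

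Take three coordinates $x_0\ge y_0\ge z_0$ of such a vector, with sum $s$. On the region $0\le z\le y\le(s-z)/2$, put
$$e(y,z)=-\varphi(s-y-z)-\varphi(y)-\varphi(z),\qquad e_0=e(y_0,z_0).$$
The function $e$ increases strictly in $y$. Its boundary values $e_-(z)=e(z,z)$ and $e_+(z)=e((s-z)/2,z)$ increase strictly on $[0,s/3]$.

Whenever $z>0$ and
$$e_-(z)<e_0<e_+(z),\tag{S2}$$
there is a unique triple $x>y>z$ with sum $s$ and $e(y,z)=e_0$. It depends smoothly on $z$, with derivative $v/\ln(x/y)$. By Lemma S1, $R_\varepsilon$ increases strictly with $z$ along this curve. If $z\to z_0$, the triple tends to $(x_0,y_0,z_0)$, by continuity and strict monotonicity of $e$ in $y$.

If $y_0>z_0$, then $e_-(z_0)<e_0\le e_+(z_0)$, so (S2) holds for all $z$ slightly above $z_0$. At a maximizer of $R_\varepsilon$, every sorted triple therefore has $y_0=z_0$. The maximizer is thus a permutation of $g_\lambda$.

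If $x_0>y_0$ and $z_0>0$, then $e_-(z_0)\le e_0<e_+(z_0)$, so (S2) holds for all $z$ slightly below $z_0$. At a minimizer, every sorted triple therefore has $x_0=y_0$ or $z_0=0$. The minimizer is thus a permutation of $u_{j,t}$.

Letting $\varepsilon\to0$ completes the proof. ∎

## D Ensemble information bounds

We now study $R$ as a function of $\iota$ along the two extremal families.

**Lemma S3. (Between two list sizes)** *Along $t\mapsto u_{j,t}$, the redundancy is a concave function of $\iota$.*

**Proof.** For $0<t<1$, the tangent of the curve is proportional to $(-1,\dots,-1,j,0,\dots,0)$. By symmetry,
$$\frac{dR}{d\iota}=\frac{\partial_1R-\partial_{j+1}R}{\ln(1/t)}=\frac12\,E\left[\frac{a-b}{\ln(1/t)}\,\ln\frac{r+a+bt}{r+b+at}\right].$$
Here $a\ge b$ are the sorted values of $Z_1,Z_{j+1}$, and $r=Z_2+\dots+Z_j$. Outcomes with $a=b$ contribute zero. For the others, the quotient of the two logarithms equals
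$$\frac{\operatorname{artanh}(\delta\theta)}{\operatorname{artanh}\theta},\qquad\theta=\frac{1-t}{1+t},\qquad\delta=\frac{a-b}{a+b+2r/(1+t)}\in(0,1].$$
This quotient increases in $\delta$. It is nonincreasing in $\theta$ by the averaging rule, because $\delta(1-\theta^2)/(1-\delta^2\theta^2)$ is.

As $t$ grows, $\theta$ falls and $\delta$ does not. So $dR/d\iota$ is nondecreasing in $t$. Since $\iota$ decreases in $t$, the claim follows. ∎

Across list sizes, the curvature is the opposite.

**Lemma S4. (Across list sizes)** *The function $\ell$ is convex.*

**Proof.** Since $\iota(u_j)=\ln m-\ln j$, we must show that $R(u_j)=E\,\varphi\big((Z_1+\dots+Z_j)/j\big)$ is convex in $\ln j$. It suffices to compare $j=n-2,\,n-1,\,n$ for each $3\le n\le m$.

(1) *Reduction.* Condition on the unordered values $q_1,\dots,q_n$ of $Z_1,\dots,Z_n$. If all vanish, there is nothing to prove. Otherwise we may assume $\sum_iq_i=1$, because rescaling changes the three expectations by the same increasing affine map. Put
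$$\psi(t)=-(1-t)\ln(1-t),\qquad S_1=\sum_i\psi(q_i),\qquad S_2=\sum_{i<l}\psi(q_i+q_l).$$
The conditional expectations for $j=n,\,n-1,\,n-2$, multiplied by $-n$, are
$$\ln n,\qquad\ln(n-1)+\frac{S_1}{n-1},\qquad\ln(n-2)+\frac{2S_2}{(n-1)(n-2)}.$$
The required convexity is therefore equivalent to
$$\Delta(q):=S_2-\gamma S_1\le0,\qquad\text{where}\quad\gamma=\frac{n-2}{2}\cdot\frac{\ln\frac n{n-2}}{\ln\frac n{n-1}}.$$
Direct substitution shows that $\Delta$ vanishes at the uniform vector and at the vertices of the simplex. Since $j\ln(1+1/j)$ increases in $j$,
$$\gamma=\frac{n-2}2\left(1+\frac{\ln\frac{n-1}{n-2}}{\ln\frac n{n-1}}\right)<\frac{n-2}2\Big(1+\frac{n-1}{n-2}\Big)=n-\frac32 .$$

(2) *The smaller coordinates of a maximizer are equal.* If $q_i>q_l>0$, moving mass from $i$ to $l$ changes $\Delta$ at the rate
$$\int_{1-q_i}^{1-q_l}\Big(\sum_{r\ne i,l}\frac{s}{s-q_r}-\gamma\Big)\frac{ds}{s}.\tag{S3}$$
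Let $q_1$ be a largest coordinate and let $i,l\ne1$. Then $s\le q_i+\sum_{r\ne i,l}q_r\le2\sum_{r\ne i,l}q_r$, and hence
$$\sum_{r\ne i,l}\frac{s}{s-q_r}\ \ge\ n-2+\frac1s\sum_{r\ne i,l}q_r\ \ge\ n-\frac32\ >\ \gamma .$$
So equalizing $q_i$ and $q_l$ strictly increases $\Delta$. By continuity, this also holds when we start from $q_l=0$. Up to order, a maximizer of $\Delta$ thus has the form $(1+w,1,\dots,1)/(n+w)$ with $w\in[0,\infty]$.

(3) *The remaining curve.* By (S3), $d\Delta/dw$ has the sign of
$$\gamma-(n-2)\,\frac{\ln\big(1+\frac{w}{n-2}\big)}{\ln\big(1+\frac{w}{n-1}\big)}.$$
The quotient decreases in $w$ by the averaging rule, because $(n-1+w)/(n-2+w)$ does. The derivative can therefore change sign only from negative to positive. So $\Delta$ is largest at $w=0$ or $w=\infty$, where it vanishes. ∎

Define $\rho:[0,\ln m]\to\mathbb R$ by $\rho(h(\lambda))=R(g_\lambda)$. This function is continuous, and $\rho(0)=0$.

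**Lemma S5. (Along the generalists)** *There is $d_1\in[0,\ln m]$ such that $\rho$ is convex on $[0,d_1]$ and concave on $[d_1,\ln m]$.*

**Proof.** Write $g_\lambda=(e^L,1,\dots,1)/(e^L+m-1)$, so that $\iota$ increases with $L>0$. Put $V=Z_1/m\in[0,1]$, which has mean $1/m$. Then
$$\langle g_\lambda,Z\rangle=\frac{m\,(1-V+e^LV)}{e^L+m-1}.$$
Exchangeability gives $E[Z_2\mid Z_1]=(m-Z_1)/(m-1)$. Consequently,
$$\frac{dR}{d\iota}=\frac{\partial_1R-\partial_2R}{L}=\frac{m^2}{m-1}\cdot\frac{F(L)}{L},\qquad F(L)=E\Big[\Big(V-\frac1m\Big)\ln(1-V+e^LV)\Big].$$
We have $F(0)=0$, and differentiating twice yields
$$e^{-L}\Big(1+\frac{e^L-1}{m}\Big)^2F''(L)=E\left[\Big(V-\frac1m\Big)V(1-V)\left(\frac{1+(e^L-1)/m}{1+(e^L-1)V}\right)^2\right].$$
The last fraction decreases in $L$ when $V>1/m$ and increases when $V<1/m$. In both cases, the expression inside the expectation is nonincreasing in $L$.

So $F''$ can change sign only from positive to negative. By the averaging rule, $F(L)/L$ is first nondecreasing and then nonincreasing, where either phase may be absent. This proves the claim. ∎

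**Proof of Theorem 6.** *Lower bound.* Lemmas S2 and S3 give $R(p)\ge\ell(\iota(p))$ for every $p$. Lemma S4 and Jensen's inequality then give $E\,R(C)\ge\ell(\mathrm I)$. The shortlister attains this value by the definition of $\ell$.

*Upper bound.* Lemma S2 gives $R(p)\le\rho(\iota(p))$. If $d_1=0$, then $\rho$ is concave and $E\,R(C)\le\rho(\mathrm I)$, which suffices.

Otherwise, let $d_2$ maximize $\rho(d)/d$ on $[d_1,\ln m]$. By convexity this ratio is nondecreasing on $(0,d_1]$, so $d_2$ maximizes it on all of $(0,\ln m]$. Define
$$\hat\rho(d)=\begin{cases}d\,\rho(d_2)/d_2,&d\le d_2,\\ \rho(d),&d\ge d_2.\end{cases}$$
Then $\hat\rho\ge\rho$. Moreover $\hat\rho$ is concave, since both pieces are concave and the slope to the right of $d_2$ is at most $\rho(d_2)/d_2$. Jensen's inequality gives
$$E\,R(C)\le\hat\rho(\mathrm I)=\mathrm I\,\rho(d)/d,\qquad d=\max\{\mathrm I,d_2\}.$$
This is at most the stated maximum. Finally, $f^{\rm abs}_{\mathrm I,\lambda}$ has expected redundancy $\mathrm I\,R(g_\lambda)/h(\lambda)$, so the maximum is attained. ∎

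**Proof of Theorem 5.** By (3) and Theorem 6, replacing one member by the shortlister with the same information cannot lower $\mathrm I_e$. Doing this for each member in turn gives the upper bound.

Likewise, each member in turn can be replaced by an abstaining generalist with the same information without raising $\mathrm I_e$. This gives the lower bound. The minimum exists by continuity and compactness.

For the intermediate values, interpolate linearly between the two extremal confidence distributions of each member. This preserves symmetry and $\mathrm I_i$, and it changes $\mathrm I_e$ continuously. ∎

## E Comparison with generalists and specialists

**Proof of Proposition 7.** We have
$$h(\lambda)=\frac1m\varphi\big(1+(m-1)\lambda\big)+\frac{m-1}m\varphi(1-\lambda),\qquad h''(\lambda)=\frac{m-1}{(1+(m-1)\lambda)(1-\lambda)}.$$

(1) *The shape of $\eta$.* The function
$$\frac{(\lambda h')''}{h''}=2-\frac{(m-1)\lambda}{1+(m-1)\lambda}+\frac{\lambda}{1-\lambda}$$
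is strictly convex and has slope $2-m<0$ at $0$. Apply the averaging rule twice, and note that $\eta(\lambda)\to\infty$ as $\lambda\to1$. It follows that $\eta$ decreases strictly up to some $\lambda_0\in(0,1)$ and increases strictly afterwards.

Hence $\eta(\lambda^2)-\eta(\lambda)$ is positive on $(0,\lambda_0]$, negative on $[\sqrt{\lambda_0},1)$, and strictly decreasing in between. It has a unique zero $\lambda_*$.

(2) *The minimum.* If $q$ is a random permutation of $g_{\lambda_2}$, then $m\langle g_{\lambda_1},q\rangle$ equals $1+(m-1)\lambda_1\lambda_2$ with probability $1/m$ and $1-\lambda_1\lambda_2$ otherwise. By (3), two abstaining generalists thus have
$$\mathrm I_e=2\,\mathrm I-\mathrm I^2Q,\qquad Q=\frac{h(\lambda_1\lambda_2)}{h(\lambda_1)h(\lambda_2)}.$$
By Theorem 5, we must maximize $Q$ on $[h^{-1}(\mathrm I),1]^2$. Its derivatives satisfy $\lambda_i\,\partial_i\ln Q=\eta(\lambda_1\lambda_2)-\eta(\lambda_i)$.

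Suppose a maximizer has $\lambda_1>\lambda_2$. Lowering $\lambda_1$ is allowed, so $\lambda_1<1$ and $\eta(\lambda_1\lambda_2)\ge\eta(\lambda_1)$. Since $\lambda_1\lambda_2<\lambda_2<\lambda_1$, step (1) gives $\eta(\lambda_2)<\eta(\lambda_1\lambda_2)$. Raising $\lambda_2$ then increases $Q$, a contradiction.

So $\lambda_1=\lambda_2$. On the diagonal, step (1) shows that $Q$ increases strictly up to $\lambda_*$ and decreases strictly afterwards. ∎

**Proof of Proposition 8.** (a) Start from $k$ specialists and replace them one at a time by matching shortlisters. No step hurts. We show that the second step helps strictly.

At that step, the posterior from the other members is uniform on a set of some size $r$. Conditionally on $r$, the replacement never hurts. With positive probability we have $1<r<m$, so fix such an $r$.

For accuracy, $M_l$ from Section B is proportional to the probability that a random $l$-set meets a fixed $r$-set. Thus $M_1<M_{m-1}=M_m$, and the concave sequence $M_l$ is not affine. The inequality $M_l\le\alpha+\beta l$ is therefore strict at $l=1$ or at $l=m$. The specialist gives positive weight to both sizes, so it falls short of the shortlister.

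For information, $R(u_j)=\ln\frac{m}{jr}+E\ln N$, where $N$ is the size of the intersection of lists of sizes $j$ and $r$. At $j=1,2,m$, the term $E\ln N$ equals $0$, $\frac{r-1}{m-1}\ln2$ and $\ln r$. Since $\frac{r-1}{m-1}<\frac{\ln r}{\ln m}$, the convex function $\ell$ is not affine. On $(0,\ln m)$ it therefore lies strictly below its chord, which is the specialist's redundancy.

(b) Specialist $i$ reveals the label with probability $\theta_i$, which gives the formula for $\mathrm I^{\rm spec}$.

A generalist $[g_\lambda]$ can be realized by copying the label with probability $\lambda$ and drawing a uniform label otherwise. Let each abstaining generalist output one extra bit, stating whether it answered by copying. It then becomes a specialist with information at least $\mathrm I_i$. The $k$ bits add at most $k\ln2$ to the ensemble information. Hence $\mathrm I^{\min}\ge\mathrm I^{\rm spec}-k\ln2$.

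A shortlister's list size satisfies $J_i\le2me^{-\mathrm I_i}$. A given wrong class is therefore on its list with probability at most $2e^{-\mathrm I_i}$. It follows that
$$E\ln N\le\ln EN\le\ln\Big(1+2^kme^{-\sum_i\mathrm I_i}\Big)\le(k+1)\ln2+\Big(\ln m-\sum_i\mathrm I_i\Big)_+ .$$
This bounds $\mathrm I^{\max}=\ln m-E\ln N$ from below. Conditional independence gives $\mathrm I^{\max}\le\min\{\ln m,\sum_i\mathrm I_i\}$. ∎

## F Consequences for channels

**Proof of Corollary 9.** (a) This is Theorem 5 with $k=1$.

(b) The chain rule gives
$$I(S;C_1,\dots,C_k)=\sum_i\mathrm I_i-I(Y_1,\dots,Y_k;C_1,\dots,C_k\mid S).$$
Because $f_1$ is invariant under cyclic shifts, the conditional information is the same for every value of $S$. Apply Theorem 5 to the law of the labels given one such value.

(c) Let $P$ be the posterior of $Y$ given $U$. Then $I(U;Y)=E\,\iota(P)$, and (1) gives $I(U;C)=E\,R(P)$. Theorem 6 applies, since it requires no symmetry of $P$. Its two extremizers are valid choices of $U$. ∎
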